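\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CP}{\mathsf{CP}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Formula for Integer-Order\\ R\'enyi Entropy Rates of Finite Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Breitner and Skorski expressed the R\'enyi entropy rate of a finite hidden Markov model, for every integer order $\alpha\geq 2$, through the spectral radii of the reachable components of an explicit matrix. Their theorem allows any initial distribution and assumes neither irreducibility nor aperiodicity.

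We give a short proof in the same generality. It rests on one observation: a word over $m$ letters can be cut into at most $m$ blocks, each of which begins and ends with the same letter. Such blocks are counted by traces, and this gives the upper bound on the collision probability. A single eigenvector gives the lower bound. The proof uses no Gelfand formula, Perron--Frobenius theory, subadditivity or block triangular decomposition.

For the same models and orders, it also shows that the entropy of $n$ symbols is within $O(\log n)$ of $n$ times the rate. This error term cannot be improved in general.
\end{abstract}

\section{Introduction}

\subsection{R\'enyi Entropy of Stochastic Processes}

Let $Z=Z_1,Z_2,\ldots$ be a process over a finite alphabet $\cZ$. For $\alpha>0$, $\alpha\neq1$, the R\'enyi entropy \cite{Ren61} of its first $n$ symbols is
\[
H_\alpha(Z_1^n)=\frac{1}{1-\alpha}\log \CP_\alpha(Z_1^n),
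\qquad\text{where}\qquad
\CP_\alpha(Z_1^n)=\sum_{z\in\cZ^n}\Pr[Z_1^n=z]^\alpha ,
\]
and the \emph{entropy rate} is $H_\alpha(Z)=\lim_{n}H_\alpha(Z_1^n)/n$. For Markov chains, the rate was computed by Rached, Alajaji and Campbell \cite{RAC01} using Perron--Frobenius theory. For finite hidden Markov models (HMMs) and integer $\alpha\geq2$, it was computed by Breitner and Skorski \cite{BS17}. Their theorem is the subject of this paper.

\subsection{Summary of Our Results and Related Works}

The theorem has two parts. First, the \emph{collision probability} $\CP_\alpha(Z_1^n)$ is written as $u^TA^{n-1}\one$, with $A$ and $u$ non-negative. Second, the growth rate of this sequence is determined. The first part is a short computation, which we take from \cite{BS17}. Similar product constructions appear for HMMs and probabilistic automata in \cite{LPN99,CMR06}, and for the $p$-radius of a set of matrices (see \cite[Section 3.1]{Mor19}). The difficulty lies in the second part, because $A$ may be reducible or periodic and $u$ may have zero entries. \emph{Our contribution is a simpler proof of this part.}

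The argument in \cite{BS17} puts $A$ in block triangular form, reduces the lower bound to irreducible blocks, sandwiches the sequence between norms, and applies Gelfand's formula $\|A^n\|^{1/n}\to\rho(A)$ twice. One can shorten it by discarding the unreachable indices first. That still leaves the work to Gelfand's formula, which for non-negative matrices is the case $u=\one$ of the statement to be proved.

The growth of non-negative matrix powers is also a classical topic; see Friedland and Schneider \cite{FS80}. The closest arguments we know are two combinatorial proofs of Bui, which treat the more general case of finite sets of matrices. In \cite{Bui22}, walks are cut where they change component, and each component needs a separate estimate based on Fekete's lemma. In \cite{Bui20}, all entries are bounded by the growth of the diagonal entries, using a double induction over the graph of components. Both papers define the radius by the growth of norms, so Gelfand's formula is still needed to pass to eigenvalues.

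We cut a walk at \emph{last visits} instead. Every piece is then closed, so it is bounded directly by a trace. No preliminary treatment of the irreducible case is needed, and the way the components are connected to one another never enters the upper bound. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\caption{Ways to determine the growth of non-negative matrix powers.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{5.7cm}|p{5.3cm}|}
\hline
Source & Reduction & Estimate for the pieces\\
\hline
\cite{BS17} & block triangular form & norm sandwich, Gelfand's formula\\
\hline
\cite{Bui22} & sum over chains of components & Fekete's lemma, connecting paths\\
\hline
\cite{Bui20} & double induction over components & diagonal entries, connecting paths\\
\hline
\textbf{this paper} & cut at last visits & trace $=$ sum of eigenvalues\\
\hline
\end{tabular}
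\end{table}

The individual ingredients are old. Cutting at last visits is the device behind loop erasure \cite{Law80}. That traces and diagonal entries determine the spectral radius is known from \cite{Wim74,Bui20}, although we do not use those results. Our eigenvector inequality is the textbook proof that the spectral radius is at most the largest absolute row sum \cite{HJ13}.

\subsection{Our Result and Techniques}

Let $S_1,S_2,\ldots$ be a time-homogeneous Markov chain on a finite set $\cS$, with any initial distribution $\pi$ and any transition matrix $M$. Let $Z_t=T(S_t)$ for a map $T:\cS\to\cZ$. Every finite HMM has this form, with $S_t=(X_t,Z_t)$ the pair of hidden state and observation (see Section~\ref{sec:prelim}).

\subsubsection{The finite-length formula}

For an integer $\alpha\geq2$, define the set of colliding tuples, the restricted tensored matrix and the restricted initial vector by
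\[
\cC=\{(s_1,\ldots,s_\alpha)\in\cS^\alpha:\ T(s_1)=\cdots=T(s_\alpha)\},
\qquad A=M^{\otimes\alpha}_{\cC},\qquad u=\pi^{\otimes\alpha}_{\cC}.
\]
The subscript means that only the indices in $\cC$ are kept.

\begin{theorem}[Finite lengths \cite{BS17}]\label{thm:finite}
For $Z$ as above, every integer $\alpha\geq2$ and every $n\geq1$,
\[
H_\alpha(Z_1^n)=\frac1{1-\alpha}\log\big(u^TA^{n-1}\one\big).
\]
\end{theorem}

The proof is in Section~\ref{sec:finite}.

\subsubsection{The entropy rate}

An index is \emph{reachable} if the graph of $A$ contains a walk to it from an index where $u$ is positive. Formula \eqref{eq:rate} below is the main theorem of \cite{BS17}. The estimate \eqref{eq:speed} comes out of our proof.

\begin{theorem}[Entropy rate]\label{thm:rate}
Let $Z$ be as above and let $\alpha\geq2$ be an integer. Let $\rho_i$, $i\in I^+$, be the spectral radii of the reachable irreducible components of $A=M^{\otimes\alpha}_{\cC}$. Then the entropy rate exists, and
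\begin{equation}\label{eq:rate}
H_\alpha(Z)=\frac1{1-\alpha}\log\Big(\max_{i\in I^+}\rho_i\Big).
\end{equation}
Moreover, let $m$ be the number of reachable indices. There is a constant $K$, depending on the model and on $\alpha$, such that for all $n>m$
\begin{equation}\label{eq:speed}
(n-m)H_\alpha(Z)-\frac{m\log(mn)}{\alpha-1}\ \leq\ H_\alpha(Z_1^n)\ \leq\ nH_\alpha(Z)+K .
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:rate}.

\subsubsection{Key lemma: cutting walks into closed blocks}

\begin{lemma}[Growth of matrix powers]\label{lem}
Let $A$ be any non-negative square matrix, let $u\neq0$ be a non-negative vector, and put $c_n=u^TA^{n-1}\one$. Let $m$ be the number of reachable indices and $\rho$ the largest spectral radius of a reachable component. Then $c_n^{1/n}\to\rho$. If the row sums of $A$ and the entries of $u$ are at most $1$, then for some $\delta>0$ and all $n>m$,
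\begin{equation}\label{eq:bounds}
\delta\rho^{\,n}\ \leq\ c_n\ \leq\ (mn)^m\rho^{\,n-m}.
\end{equation}
\end{lemma}

The limit is Lemma~1 of \cite{BS17}, phrased in terms of components. We prove the lemma from scratch in Section~\ref{sec:lem}. The idea is to cut a word after the last occurrence of its first letter, and to repeat on what remains:
\[
a\,b\,a\,c\,b\,c\,c\,d\quad\longmapsto\quad a\,b\,a\ \mid\ c\,b\,c\,c\ \mid\ d .
\]
Each cut removes one letter for good, so the number of blocks is bounded independently of the length of the word.

\begin{remark}[Reachable components are needed]
The proof printed in \cite[Section 3.2]{BS17} sets to zero every block row on which $u$ vanishes. This is valid only for unreachable blocks. For $A=\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)$ and $u=(1,0)^T$ we have $c_n=1$, whereas erasing the second row makes $A$ nilpotent. The statements of their Lemma~1 and Theorem~2 are not affected.
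\end{remark}

\subsection{Examples and Applications}

\subsubsection{Example: the logarithmic error term is necessary}

Take a fully observed chain on $\{0,1,2,3,4\}$ started at $0$. From $0$ it stays put with probability $1/2$ and moves to each other state with probability $1/8$. From any other state it moves uniformly in $\{1,2,3,4\}$. Let $\alpha=2$. The word $0^n$ contributes $4\cdot4^{-n}$ to the collision probability. For $1\leq k<n$, there are $4^{n-k}$ possible words with exactly $k$ zeros. Each has probability $2^{-k}4^{-(n-k)}$, so together they contribute $4^{-n}$. Hence
\[
H_2(Z_1^n)=2n-\log(n+3).
\]
The speed of convergence to the rate is among the questions listed in \cite{BS17}. By \eqref{eq:speed} and this example, its worst-case order for finite HMMs and integer $\alpha\geq2$ is $(\log n)/n$.

\subsubsection{Noiseless observations}

If $Z_t=T(X_t)$, we may take $S=X$. Theorem~\ref{thm:rate} then gives the first part of \cite[Theorem 3]{BS17}. The second part, stated there for irreducible aperiodic chains, follows from the next result.

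\begin{theorem}[No need to find the components]\label{thm:noiseless}
In the setting of Theorem~\ref{thm:rate}, suppose that every state in $\cS$ is visited with positive probability. This holds, for example, if $M$ is irreducible. Then
\[
H_\alpha(Z)=\frac1{1-\alpha}\log\rho\big(M^{\otimes\alpha}_{\cC}\big).
\]
\end{theorem}

The formula displayed in \cite{BS17} omits the logarithm and has the opposite sign; the form above is the intended one. The proof is in Appendix~\ref{app}.

\subsubsection{Markov chains and real orders}

Write $\diamond\,\alpha$ for the entrywise power. For a finite Markov chain $Z$ we have $\CP_\alpha(Z_1^n)=(\pi^{\diamond\alpha})^T(M^{\diamond\alpha})^{n-1}\one$ for all real $\alpha>0$. Lemma~\ref{lem} therefore also gives the formula for Markov chains (compare \cite{RAC01,BS17}).

\begin{corollary}
For a finite Markov chain $Z$ and real $\alpha>0$, $\alpha\neq1$, we have $H_\alpha(Z)=\frac1{1-\alpha}\log\rho$, where $\rho$ is the largest spectral radius of a component of $M^{\diamond\alpha}$ reachable from the support of $\pi$.
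\end{corollary}

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $\one$ is the all-ones column vector, and $0^0=1$. The spectral radius $\rho(B)$ is the largest modulus of a complex eigenvalue of $B$. The only spectral facts used for Theorems~\ref{thm:finite} and~\ref{thm:rate} are that every eigenvalue has an eigenvector, and that $\tr B^k$ is the sum of the $k$-th powers of the eigenvalues of $B$, counted with multiplicity.

\begin{definition}[Graph and components]
The graph of a non-negative matrix $A$ has an edge $s\to s'$ whenever $A(s,s')>0$. Walks of length zero are allowed. Two indices lie in the same \emph{(irreducible) component} if there are walks between them in both directions. We write $A_i$ for the principal submatrix on the $i$-th component, and $\rho_i=\rho(A_i)$.
\end{definition}

The reachable indices form a union of components. We denote the set of these components by $I^+$.

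\begin{definition}[Tensor powers]
For $y,y'\in\cS^\alpha$, put $M^{\otimes\alpha}(y,y')=\prod_{j=1}^\alpha M(y_j,y'_j)$ and $\pi^{\otimes\alpha}(y)=\prod_{j=1}^\alpha\pi(y_j)$.
\end{definition}

\begin{definition}[Hidden Markov model]
A finite HMM is a pair of processes $X,Z$ over finite alphabets whose joint law is
\[
p(x_1^n,z_1^n)=p(x_1)\,p(z_1|x_1)\prod_{t=2}^n p(x_t|x_{t-1})\,p(z_t|x_t),
\]
where the transition and emission probabilities do not depend on $t$.
\end{definition}

This product form says that $S_t=(X_t,Z_t)$ is a Markov chain with $M((x,z),(x',z'))=p(x'|x)\,p(z'|x')$. With $T(x,z)=z$, our $\cC$, $A$ and $u$ are exactly those of \cite{BS17}.

\section{Main results}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:finite}

\begin{proof}
Run $\alpha$ independent copies of $S$, and let $Y_t$ be the tuple of their states at time $t$. Then $Y$ is a Markov chain with initial distribution $\pi^{\otimes\alpha}$ and transition matrix $M^{\otimes\alpha}$. The copies all output a given word $z$ with probability $\Pr[Z_1^n=z]^\alpha$, and their outputs agree at time $t$ exactly when $Y_t\in\cC$. Hence
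\[
\CP_\alpha(Z_1^n)=\Pr[Y_1,\ldots,Y_n\in\cC]=u^TA^{n-1}\one. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem}}\label{sec:lem}

\begin{proof}
It suffices to prove \eqref{eq:bounds}. The limit then follows by taking $n$-th roots, after dividing $A$ and $u$ by large constants if necessary.

\medskip\noindent\emph{Lower bound.}
Choose $i\in I^+$ and a complex eigenvector $v$ of $A_i$ whose eigenvalue has modulus $\rho$. Scale $v$ so that its largest entry in modulus is $v(s)=1$. For all $k\geq0$,
\[
(A^k\one)(s)\ \geq\ (A_i^k\one)(s)\ \geq\ |(A_i^kv)(s)|\ =\ \rho^k .
\]
Taking $k=1$ shows that $\rho\leq1$. Since $s$ is reachable, $\delta=(u^TA^d)(s)$ is positive for some $d<m$. Thus $c_n\geq\delta\,(A^{n-1-d}\one)(s)\geq\delta\rho^n$.

\medskip\noindent\emph{Upper bound.}
Give a word $s_1\cdots s_k$ the weight $\prod_{t<k}A(s_t,s_{t+1})$. As the entries of $u$ are at most $1$, the number $c_n$ is at most the total weight of the words of length $n$ over the $m$ reachable indices.

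Call such a word, of any length $k\geq1$, \emph{closed} if $s_1=s_k$. A closed word of positive weight stays in one component. So the closed words of length $k$ have total weight
\begin{equation}\label{eq:trace}
\sum_{i\in I^+}\tr A_i^{k-1}\ \leq\ m\rho^{k-1}.
\end{equation}

Now cut a word of length $n$ after the last occurrence of its first letter, and repeat on the remainder until nothing is left. The blocks are closed and have distinct first letters, so there are $\ell\leq m$ of them. The entries of $A$ that join consecutive blocks are at most $1$. By \eqref{eq:trace}, the words with given block lengths $k_1+\cdots+k_\ell=n$ therefore have total weight at most
\[
\prod_{j=1}^{\ell}m\rho^{k_j-1}\ =\ m^\ell\rho^{n-\ell}\ \leq\ m^m\rho^{n-m}.
\]
Padded with zeros, $(k_1,\ldots,k_\ell)$ is an $m$-tuple with $k_1\in\{1,\ldots,n\}$ and the other entries in $\{0,\ldots,n-1\}$. So there are at most $n^m$ choices of block lengths, and $c_n\leq(mn)^m\rho^{n-m}$.
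\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

\begin{proof}
By Theorem~\ref{thm:finite}, $c_n=u^TA^{n-1}\one$ is the collision probability, which is positive. As $A$ and $u$ are restrictions of a stochastic matrix and a probability vector, \eqref{eq:bounds} applies, and its upper bound forces $\rho>0$. Take logarithms in \eqref{eq:bounds} and divide by $1-\alpha<0$. With $h=\frac{\log\rho}{1-\alpha}$, this gives
\[
(n-m)h-\frac{m\log(mn)}{\alpha-1}\ \leq\ H_\alpha(Z_1^n)\ \leq\ nh+\frac{\log(1/\delta)}{\alpha-1}.
\]
Hence $H_\alpha(Z_1^n)/n\to h$, which proves both \eqref{eq:rate} and \eqref{eq:speed}.
\end{proof}

\section{Conclusion}

For finite HMMs and integer orders $\alpha\geq2$, the entropy rate formula follows from one eigenvector and one way of cutting a word. Reducibility and periodicity need no separate treatment. The argument has two limitations.
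\begin{itemize}
\item For hidden models, the order must be an integer, because $\alpha$ counts independent copies in Theorem~\ref{thm:finite}.
\item The factor $(mn)^m$ is crude. The exact power of $n$ depends on how the dominant components are connected, and finding it takes a finer analysis such as that of \cite{FS80,Bui22}.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:noiseless}}\label{app}

\begin{proof}
Let $p_s$ be the law of $Z_1^n$ when the chain starts at $s$, and let $e$ be the indicator vector of the diagonal tuples $(s,\ldots,s)\in\cC$. Arguing as in Section~\ref{sec:finite}, for every $y\in\cC$ we have
\[
(A^{n-1}\one)(y)=\sum_{z\in\cZ^n}\prod_{j=1}^{\alpha}p_{y_j}(z)
\ \leq\ \sum_{z\in\cZ^n}\sum_{s\in\cS}p_s(z)^\alpha=e^TA^{n-1}\one .
\]
Hence $\one^TA^{n-1}\one\leq|\cC|\cdot e^TA^{n-1}\one$. Apply Lemma~\ref{lem} to both sides. It shows that the largest $\rho_i$ over all components is attained by a component reachable from a diagonal tuple.

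Every diagonal tuple $(s,\ldots,s)$ is reachable from the support of $u$: take a path of positive probability to $s$ and follow it in all $\alpha$ coordinates. So $\max_{i\in I^+}\rho_i=\max_i\rho_i$. The latter equals $\rho(A)$, since a reordering of the indices makes $A$ block triangular with diagonal blocks $A_i$. The claim now follows from \eqref{eq:rate}.
\end{proof}

\end{document}
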